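# Kernel Learning in Heterogeneous Networks at a Logarithmic Cost in the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $V$ agents that learn regression functions in a reproducing kernel Hilbert space (RKHS) from local data streams, under expected proximity constraints between neighbors. Pradhan, Bedi, Koppel and Rajawat obtained an optimality gap of $O(T^{-1/2}+\alpha)$ after $T$ rounds, feasibility in expectation, and dictionaries of size $O(\alpha^{-2p})$ for $p$-dimensional features. Their constants are high-degree polynomials in the network size. Under the same assumptions, we give a decentralized streaming algorithm whose gap per agent is $O(\sqrt{\log(V/\delta)/T}+\alpha)$ on every network, whatever its degrees or bottlenecks. Its averaged model satisfies all constraints at once, both in expectation and with probability $1-\delta$. The largest dictionary has size $\tilde O(\alpha^{-2p/(p+1)})$, and the mean size is $\tilde O(\alpha^{-p/(p+1)})$. We prove that the statistical term is optimal up to a constant on every connected graph, and that neither dictionary exponent can be lowered.

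## I. Introduction

Agents in a sensor or robot network often observe related but different phenomena. A common model then fits each of them poorly, while separate models waste information. Proximity constraints offer a compromise: each agent keeps its own model, and neighbors must agree up to a tolerance [2].

If the models lie in an RKHS, the problem is convex, but every stochastic gradient step adds a point to an agent's dictionary. The number of stored points, called the model order, must therefore be limited by compression [3].

Pradhan, Bedi, Koppel and Rajawat [1] combined these ingredients in the primal-dual algorithm HALK. Their main theorem [1, Thm. 2] gives average sub-optimality $O(T^{-1/2}+\alpha)$, and shows that each constraint holds on average in expectation. The constants matter, however. With $V$ agents and $E$ edges, their proof uses a dual regularization weight of order $VE$ and a constraint margin of order $V^3E/\sqrt T+V\alpha$. The resulting gap *per agent* is
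$$O\big(V^3E\,T^{-1/2}+V\alpha\big).$$
Their model order bound also contains $E$ and the largest current multiplier $\mu_{\max}$. They leave a sharper dependence on the network as future work.

We determine the optimal dependence on the network size, using an algorithm that we call Locally Scaled Kernel learning (LSK).

- **Rate and feasibility.** Thm. 2 bounds the gap per agent by $O(\sqrt{\log(V/\delta)/T}+\alpha)$, with no other dependence on the graph. With probability $1-\delta$, the averaged model is exactly feasible on all edges.
- **Model order.** Thm. 1 lowers the exponent of $1/\alpha$ from $2p$ to $2p/(p+1)<2$ for the largest dictionary, and to $p/(p+1)<1$ for the mean. Degrees and multipliers do not appear in these bounds.
- **Optimality.** Thm. 3 shows that $\sqrt{\log(V/\delta)/T}$ is optimal on every connected graph, even for centralized methods. On some graphs the factor $\sqrt{\log V}$ is needed even under the weaker criterion of [1]. Both model order exponents are optimal.

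| Method | Rounds | Feasibility | Model order |
|---|---|---|---|
| HALK [1] | $O(V^6E^2/\varepsilon^2)$ | each edge, in expectation | $O\big((V(1+E\mu_{\max})/\varepsilon)^{2p}\big)$ |
| Bounds of [5]–[9] for the stacked variable | at best $V/\varepsilon^2$ | varies | not controlled |
| **LSK** | $O(\log(V/\delta)/\varepsilon^2)$ | all edges, in expectation and w.p. $1-\delta$ | largest $\tilde O(\varepsilon^{-2p/(p+1)})$, mean $\tilde O(\varepsilon^{-p/(p+1)})$ |
| **Lower bounds** | $\Omega(\log(V/\delta)/\varepsilon^2)$ | see Thm. 3 | largest $\Omega(\varepsilon^{-2p/(p+1)})$, mean $\Omega(\varepsilon^{-p/(p+1)})$ |

*Table I. Cost of a gap $\varepsilon$ per agent, for a Lipschitz kernel and a fixed positive regularizer. $\tilde O$ hides logarithms of $V$, $1/\delta$ and $1/\varepsilon$.*

**Discussion of Rates.** The order $T^{-1/2}$ is well established for expectation constraints [5], [7], and tightening the constraints gives zero expected violation [1], [4], [6]. Recent work obtains polylogarithmic dependence on the number of constraints [8], and high-probability bounds without Slater's condition [9]. These violation bounds grow at least linearly with the Euclidean diameter of the domain. For the stacked variable of a network that diameter is of order $\sqrt V$, which explains the second row of Table I.

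The closest technique is due to Yu, Lee and Lee [9], who build on the exponential potential of [10]. For one learner and one constraint, they subtract from the dual update a term that cancels the regret of an adaptive primal step. We borrow that idea and their form of step size, which goes back to [11], [12]. Our observation is that the cancellation can be arranged edge by edge when each agent has its own step size. This removes the diameter of the stacked domain. A stopping argument then removes the logarithm of $T$.

Our compression rule combines the residual test of [13] with unbiased random retention, in the spirit of [14], [15]. The gain from sampling only residuals goes back to Makovoz [16]. For a single unconstrained batch problem, the exponent $2p/(p+1)$ agrees with the Nyström bounds of [17]. In our rule the retention probability depends on the local multipliers, which produces the two different exponents.

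## II. Problem Formulation

Let $(\mathcal V,\mathcal E)$ be a connected, symmetric directed graph with $V\ge2$ nodes and $E\le V^2$ edges. Let $n_i$ be the set of neighbors of $i$. In round $t$, agent $i$ observes $(x_{i,t},y_{i,t})\in\mathcal X\times\mathcal Y$. Rounds are i.i.d., and observations within a round may be dependent.

For $f=(f_i)_{i\in\mathcal V}\in\mathcal H^V$ and $\lambda\ge0$, define
$$S(f)=\sum_{i\in\mathcal V}\Big(\mathbb E\,\ell_i(f_i(x_i),y_i)+\frac\lambda2\|f_i\|^2\Big),\qquad H_{ij}(f)=\mathbb E\,h_{ij}(f_i(x_i),f_j(x_i)).$$
We write $S^t$ and $H^t_{ij}$ for the same expressions evaluated on the observations of round $t$. With $\mathcal B=\{f:\|f_i\|\le R\text{ for all }i\}$, the problem is
$$f^\star\in\arg\min_{f\in\mathcal B}S(f)\quad\text{subject to}\quad H_e(f)\le\gamma_e\ \ \text{for all }e\in\mathcal E.\tag{1}$$
In [1] the minimizer over $\mathcal H^V$ is assumed to lie in $\mathcal B$, so it also solves (1). Since $S$ has $V$ summands, we report gaps divided by $V$.

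### A. Function Estimation in RKHS

The space $\mathcal H$ has kernel $\kappa$. Writing $\kappa_x=\kappa(x,\cdot)$, we have $f_i(x)=\langle f_i,\kappa_x\rangle$. Agent $i$ keeps a dictionary $D_i\subset\mathcal X$ and represents its function in $\mathcal H_{D_i}=\operatorname{span}\{\kappa_x:x\in D_i\}$. Its model order is $|D_i|$.

For $\vartheta>0$, let $\mathcal N(\vartheta)$ be the greatest length of a sequence in $\mathcal X$ in which every $\kappa_x$ has squared distance more than $\vartheta$ from the span of its predecessors.

## III. Algorithm Development

We use units in which the radius, the kernel bound and the Lipschitz constants equal one (see Sec. IV). Let $\xi\in(0,1]$ be the Slater margin. Given a horizon $T$, a compression level $\alpha>0$ and $\delta\in(0,1/2]$, set
$$L=\ln\frac{10V}{\xi\delta},\quad N=\min\Big\{T,\Big\lceil\frac L{\alpha^2}\Big\rceil\Big\},\quad\bar\alpha=\sqrt{\frac LN},\quad\nu=220\,\bar\alpha,\quad\beta=\frac{\bar\alpha}{34}.\tag{2}$$
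Then $\bar\alpha\le\max\{\sqrt{L/T},\alpha\}$. The agents learn for $N$ rounds and afterwards keep their averaged models.

**Local step sizes.** Each edge has a multiplier $\mu_{e,t}>0$. The load $w_{i,t}$ and step size $\eta_{i,t}$ of agent $i$ are given by
$$w_{i,t}=1+\sum_{j\in n_i}(\mu_{ij,t}+\mu_{ji,t}),\qquad U_{i,t}=\Big(N+\sum_{s\le t}w_{i,s}^2\Big)^{1/2},\qquad\eta_{i,t}=\frac1{\lambda t+U_{i,t}}.\tag{3}$$

Let $\ell'_i$ be a subgradient of $\ell_i(\cdot,y_{i,t})$ at $f_{i,t}(x_{i,t})$. Let $(h^{(1)}_{ij},h^{(2)}_{ij})$ be a subgradient of $h_{ij}$ at $(f_{i,t}(x_{i,t}),f_{j,t}(x_{i,t}))$. The sample Lagrangian $S^t+\langle\mu_t,H^t\rangle$ has a subgradient at $f_t$ whose $i$-th block is
$$\lambda f_{i,t}+\sum_{j\in n_i\cup\{i\}}c_{ij}\kappa_{x_{j,t}},\qquad c_{ii}=\ell_i'+\sum_{j\in n_i}\mu_{ij,t}h^{(1)}_{ij},\qquad c_{ij}=\mu_{ji,t}h^{(2)}_{ji}\ \ (j\in n_i).\tag{4}$$
Both outgoing and incoming edges contribute, and $\sum_j|c_{ij}|\le w_{i,t}$.

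**Complexity Control via Random Residuals.** Agent $i$ draws one index $J$ with probability proportional to $|c_{iJ}|$, taking $J=i$ if all coefficients vanish. It sets $x=x_{J,t}$ and $c=\operatorname{sign}(c_{iJ})\sum_j|c_{ij}|$.

Let $P$ be the orthogonal projection onto the current $\mathcal H_{D_i}$, and let $r=\kappa_x-P\kappa_x$. Both are computed from the Gram matrix of $D_i$. With probability
$$q=\min\{1,\ \eta_{i,t}w_{i,t}\|r\|^2/\bar\alpha\},\tag{5}$$
the agent appends $x$ to $D_i$ and sets $\hat\kappa=P\kappa_x+r/q$. Otherwise it sets $\hat\kappa=P\kappa_x$. The primal update is
$$d_{i,t}=\lambda f_{i,t}+c\,\hat\kappa,\qquad f_{i,t+1}=\Pi\big(f_{i,t}-\eta_{i,t}d_{i,t}\big),\tag{6}$$
where $\Pi(f)=f/\max\{1,\|f\|\}$.

**Dual update.** For each edge, put
$$g_{e,t}=H_e^t(f_t)-\gamma_e+\nu,\qquad A_{e,t}=\frac N{V^2}+\sum_{s\le t}\mu_{e,s}^2,\qquad\rho_{e,t}=\frac{12\,\mu_{e,t}}{\sqrt{A_{e,t}}}.$$
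The multiplier follows a product update of the type used in [18]:
$$\mu_{e,t+1}=\mu_{e,t}\big(1+\beta(g_{e,t}-\rho_{e,t})\big).\tag{7}$$
The term $\rho_{e,t}$ is the edgewise version of the correction in [9]. It pays for the regret that $\mu_e$ causes at the two endpoints of $e$.

> **Algorithm 1: Locally Scaled Kernel learning (LSK)**
>
> Start from $f_{i,1}=0$, $D_i=\emptyset$ and $\mu_{e,1}=1/V$. For $t=1,\dots,N$, each agent $i$ does the following in parallel.
>
> 1. Observe $(x_{i,t},y_{i,t})$. Send $x_{i,t}$ to each $j\in n_i$ and receive $f_{j,t}(x_{i,t})$.
> 2. Send $\mu_{ij,t}$ and $h^{(2)}_{ij}$ to each $j\in n_i$.
> 3. Update $D_i$ and $f_{i,t}$ by (3)–(6).
> 4. Update $\mu_{ij,t}$ for $j\in n_i$ by (7).
>
> Output $\bar f=\frac1N\sum_{t\le N}f_t$. In rounds $N<t\le T$, use $f_t=\bar f$.

Compared with HALK, each edge carries two more scalars per round. Dictionaries only grow, so $\bar f_i$ lies in the span of the final dictionary, whose size we denote by $M_i$.

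## IV. Convergence Analysis

**Assumption 1.** The set $\mathcal X\subset\mathbb R^p$ is compact, and $\kappa(x,x)\le X^2$ on $\mathcal X$.

**Assumption 2.** Each $\ell_i(\cdot,y)$ is convex and $C$-Lipschitz, and $\ell_i(0,y_i)$ is integrable.

**Assumption 3.** Each $h_{ij}$ is convex on $\mathbb R^2$ and $L_h$-Lipschitz in each argument.

**Assumption 4.** Some $f^\dagger\in\mathcal B$ satisfies $H_e(f^\dagger)\le\gamma_e-\xi$ for all $e$, where $\xi>0$.

These are the conditions used in [1], where $h_{ij}$ is convex and symmetric. The agents do not need to know $f^\dagger$.

To normalize, replace $\kappa$ by $\kappa/X^2$ and $f$ by $f/(RX)$. Then divide the objective by $CRX+\lambda R^2$ and the constraints by $L_hRX$. None of these factors involves the network. After decreasing $\xi$ if necessary, we have
$$X=R=C=L_h=1,\qquad\lambda\le1,\qquad\xi\le1.$$

On $\mathcal B$ we now have $|H^t_e(f)-h_e(0,0)|\le2$. A tolerance above $h_e(0,0)+3$ can be lowered to that value without changing the feasible set or Assumption 4, and we do so before running the algorithm.

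Throughout we assume
$$221\,\bar\alpha\le\xi.\tag{8}$$
This holds once $T$ exceeds a constant multiple of $L/\xi^2$ and $\alpha\le\xi/221$. It plays the role of the condition $\nu\le\xi/2$ in [1, Lemma 1]. It implies $|g_{e,t}|\le5$. Since $0\le\rho_{e,t}\le12$, the factor in (7) lies in $[1/2,3/2]$, so the multipliers stay positive.

We first bound the model order.

**Theorem 1.** *Under Assumptions 1–4 and (8), every $M_i$ is at most $N$. Moreover, for each $\vartheta>0$:*

*(i) With probability at least $1-\delta$,*
$$\max_iM_i\le\mathcal N(\vartheta)+6\vartheta N+L.$$

*(ii) If $\lambda>0$, then*
$$\frac1V\sum_i\mathbb EM_i\le\mathcal N(\vartheta)+\frac{81\,\vartheta L(1+\ln N)}{\lambda\xi\bar\alpha}.$$

*For a Lipschitz kernel, suitable choices of $\vartheta$ make these bounds*
$$O\Big((L/\bar\alpha^2)^{\frac p{p+1}}+L\Big)\qquad\text{and}\qquad O\Big(\Big(\frac{L\ln N}{\lambda\xi\bar\alpha}\Big)^{\frac p{p+1}}\Big).$$
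*For a Gaussian kernel, bound (i) becomes $O(\ln^pN+L)$. The implied constants depend only on $\kappa$ and $\mathcal X$.*

The proof is in Appendix A. Our main result follows from Lemmas 1–4 of the supplementary material and is proved in Appendix B.

**Theorem 2.** *Under Assumptions 1–4 and (8), Algorithm 1 has the following properties on every network.*

*(i) The average sub-optimality per agent satisfies*
$$\frac1V\,\mathbb E\,\Big|\frac1T\sum_{t=1}^TS(f_t)-S(f^\star)\Big|\le\frac{2000}\xi\max\Big\{\sqrt{\frac{\ln(10V/(\xi\delta))}T},\ \alpha\Big\}.\tag{9}$$
*The same bound holds for $\frac1V\mathbb E|S(\bar f)-S(f^\star)|$.*

*(ii) The worst average violation*
$$W=\max_{e\in\mathcal E}\frac1T\sum_{t=1}^T\big(H_e(f_t)-\gamma_e\big)$$
*satisfies $\mathbb EW\le0$ and $\mathbb P(W\le0)\ge1-\delta$. Whenever $W\le0$, the output $\bar f$ is feasible for (1).*

For fixed $V$ and $\delta$, this contains both conclusions of [1, Thm. 2]. The maximum over edges now stands inside the expectation, and feasibility also holds on individual runs. The theorem allows $\lambda=0$.

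**Corollary 1.** *Fix $\xi$, $\lambda>0$ and a Lipschitz kernel, and let $\varepsilon\in(0,1]$. Then $O(\log(V/\delta)/\varepsilon^2)$ rounds suffice for an expected gap per agent of at most $\varepsilon$, together with the guarantees of Thm. 2(ii). The largest model order is $\tilde O(\varepsilon^{-2p/(p+1)})$ with probability $1-\delta$. The expected mean model order is $\tilde O(\varepsilon^{-p/(p+1)})$.*

*Proof.* Take $\alpha=\xi\varepsilon/2000$ and $T=\lceil L/\alpha^2\rceil$. Then $\alpha/2\le\bar\alpha\le\alpha$, so (8) holds and Thms. 1 and 2 apply. ∎

## V. Lower Bounds

A *rule* is any map from $T$ rounds of data to some $\hat f\in\mathcal B$. It may be randomized and centralized, and it knows everything except the data distribution. Write $G=S(\hat f)-S(f^\star)$. We call $\hat f$ *feasible in expectation* if $\mathbb EH_e(\hat f)\le\gamma_e$ for every $e$.

**Theorem 3.** *Fix $\lambda\in[0,1/12]$. The instances below satisfy the normalized Assumptions 1–4 with $h_{ij}(a,b)=|a-b|$, $\xi=1/4$, and a 1-Lipschitz kernel on a subset of $[0,1]^p$. The constants $c,c_0>0$ are absolute, and $c_p>0$ depends only on $p$.*

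*(a) Take any connected graph, and let $\delta\le1/200$, $V/\delta\ge c_0$ and $T\ge\ln(V/\delta)$. There is a family of instances such that every rule that is feasible with probability $1-\delta$ on each of them has, on one of them,*
$$\mathbb E|G|/V\ge c\sqrt{\ln(V/\delta)/T}.$$

*(b) Let $V=3n+2$ with $n\ge1$, and let $T\ge\ln V$. There are a graph and a family of instances such that every rule that is feasible in expectation on each of them has, on one of them,*
$$\mathbb EG/V\ge c\sqrt{\ln V/T}.$$

*(c) For every $M\ge1$, there is an instance on a star with $O_p(M)$ nodes with the following property. If $\hat f$ is feasible in expectation and the expected model order of the center is at most $M$, then*
$$\mathbb EG/V\ge c_pM^{-(p+1)/(2p)}.$$

*(d) Let $\lambda>0$ and $M\ge\lambda^{-2}$. On any graph there is an instance on which every $\hat f$ with expected mean model order at most $M$ has*
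$$\mathbb EG/V\ge c_p\lambda^{-1}M^{-(p+1)/p}.$$

The proof is in Appendix C. These bounds also cover time-averaged criteria. For (a), take $\hat f$ to be the average iterate. For (b)–(d), take an iterate at a uniformly random time, which allows dictionaries that change over time.

Part (a) matches (9) up to a constant for fixed $\xi$. Parts (c) and (d) match Corollary 1 up to logarithms. Their kernels depend on $M$, so they are minimax statements over Lipschitz kernels.

## VI. Conclusion

Learning with proximity constraints to accuracy $\varepsilon$ per agent, with all constraints met with probability $1-\delta$, takes $\Theta(\log(V/\delta)/\varepsilon^2)$ rounds on every connected network. A one-pass method with local messages attains this rate, and its largest and mean dictionaries have optimal exponents.

The guarantees concern LSK, and we make no claim that HALK attains them. We have not optimized the numerical constants or run experiments. The exact logarithmic factors in the model order remain open.

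## Appendix A: Proof of Thm. 1

In all proofs, $\mathbb E_t$ denotes expectation conditional on rounds $1,\dots,t-1$. These rounds determine $f_t$, $\mu_t$, $w_{i,t}$ and $\eta_{i,t}$. We often use the following consequences of (2):
$$L\ge\ln40>3,\qquad\bar\alpha N=\sqrt{LN}\ge\sqrt N,\qquad\frac1{\bar\alpha}=\frac{\bar\alpha N}L,\qquad\frac{V^2}\xi\le\frac{\exp(2L)}{100}.\tag{10}$$

An agent admits at most one point per round, so $M_i\le N$. By the definition of $\mathcal N$, at most $\mathcal N(\vartheta)$ of its admissions have $\|r\|^2>\vartheta$. Let $Z_i$ count the others.

By (5), round $t$ contributes to $Z_i$ with conditional probability at most $\pi_{i,t}=\vartheta\eta_{i,t}w_{i,t}/\bar\alpha$. An indicator $I$ with mean at most $\pi$ satisfies $\mathbb E\exp(I)\le\exp(2\pi)$. Iterating over rounds gives
$$\mathbb E\exp\Big(Z_i-2\sum_t\pi_{i,t}\Big)\le1.$$
Thus, outside an event of probability $V\exp(-L)$, every agent has $Z_i\le2\sum_t\pi_{i,t}+L$.

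*Part (i).* By Lemma 4, outside an event of probability $\exp(-L)$, all multipliers are at most $\exp(4L)/V$. Then $w_{i,t}\le3\exp(4L)$. By Cauchy–Schwarz and the inequality $1-a/b\le\ln(b/a)$,
$$\sum_t\eta_{i,t}w_{i,t}\le\Big(N\sum_t\frac{w_{i,t}^2}{U_{i,t}^2}\Big)^{1/2}\le\Big(N\ln\frac{U_{i,N}^2}N\Big)^{1/2}\le\sqrt{N(3+8L)}\le3\bar\alpha N.$$
Hence $\sum_t\pi_{i,t}\le3\vartheta N$. Since $(V+1)\exp(-L)\le\delta$, part (i) follows.

*Part (ii).* Lemma 4 gives
$$\frac1V\sum_i\mathbb Ew_{i,t}=1+\frac2V\mathbb E\|\mu_t\|_1\le\frac{81L}\xi.$$
Combine this with $\mathbb EZ_i\le\sum_t\mathbb E\pi_{i,t}$ and $\eta_{i,t}\le1/(\lambda t)$.

*Lipschitz kernels.* If $\kappa$ is $L_\kappa$-Lipschitz in each argument, then $\|\kappa_x-\kappa_{x'}\|^2\le2L_\kappa\|x-x'\|$. The points counted by $\mathcal N(\vartheta)$ are therefore $\vartheta/(2L_\kappa)$-separated. A volume bound gives $\mathcal N(\vartheta)=O(\vartheta^{-p})$ for $\vartheta\le1$. For any $B\ge1$, the choice $\vartheta=B^{-1/(p+1)}$ yields $\mathcal N(\vartheta)+\vartheta B=O(B^{p/(p+1)})$. This gives both stated bounds.

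*Gaussian kernels.* We use a determinant argument of the kind in [19]. After rescaling $\mathcal X$,
$$\kappa(x,x')=\exp\Big(-\frac{\|x\|^2+\|x'\|^2}2\Big)\sum_{k\ge0}\frac{\langle x,x'\rangle^k}{k!}.$$
The terms with $k<m$ form a kernel of rank at most $n=m^p$. The others form a positive semidefinite kernel with diagonal at most $b_m=\max_{\mathcal X}\|x\|^{2m}/m!$.

In the Gram matrix of any $2n$ points, the $n$ largest eigenvalues sum to at most $2n$, and the others sum to at most $2nb_m$. By the AM–GM inequality, the determinant is at most $(4b_m)^n$.

The determinant also equals the product of the successive squared distances to the span. Hence $\mathcal N(\vartheta)<2m^p$ as soon as $4b_m\le\vartheta^2$. For $\vartheta=1/N$ this holds with $m=O(\ln N)$. ∎

## Appendix B: Proof of Thm. 2

We use $\mathcal R_N$ from Lemma 2 and $\Xi_N$ from Lemma 3.

*Part (i).* Let $G$ be either of the two gaps in the statement. Convexity places $G$ between $S(\bar f)-S(f^\star)$ and $\mathcal R_N/N$. By Lemma 3, $G\ge-3V\bar\alpha\,\Xi_N/\xi$. Therefore
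$$|G|\le\frac{\mathcal R_N}N+\frac{6V\bar\alpha\,\Xi_N}\xi.$$
Lemmas 2 and 4 give $\mathbb E|G|\le(720+6\cdot212)V\bar\alpha/\xi\le2000V\bar\alpha/\xi$.

*Part (ii).* By convexity, $H_e(\bar f)\le\frac1N\sum_{t\le N}H_e(f_t)$. So the rounds after $N$ cannot increase the average of $H_e$. Lemma 3 with $t=N$ then gives
$$W\le\bar\alpha\,\Xi_N-\nu=\bar\alpha(\Xi_N-220).$$
By Lemma 4, $\mathbb E\Xi_N\le212$, and $\Xi_N\le210$ with probability at least $1-\exp(-L)\ge1-\delta$.

Finally, $\bar f$ is also the average of $f_1,\dots,f_T$. Hence $H_e(\bar f)-\gamma_e\le W$ for every $e$. ∎

## Appendix C: Proof of Thm. 3

We call an edge *tight* if its tolerance is $1/4$. All other edges have tolerance $2$ and impose no restriction on $\mathcal B$. Thus $f^\dagger=0$ has margin $1/4$. Each reference point below is optimal even without the norm bound, so the instances also fit the formulation of [1].

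In (a) and (b), take $\mathcal X=\{0,1\}$, placed on a coordinate axis, and $\kappa(x,x')=xx'$. Then $f_i(x)=s_ix$ and $\|f_i\|=|s_i|$.

### Part (a)

*Instances.* A minimal edge cover splits the graph into disjoint stars with $n\ge V/2$ leaves in total. Let $c(j)$ be the center of leaf $j$, and make the edges $(j,c(j))$ tight. In each star, give the leaves alternating signs $\sigma_j=\pm1$. Give the center the value $\sigma_i\in\{-1,0,1\}$ that makes the star's values sum to zero.

Use the loss $1-yz$. Independently across agents, $(x_i,y_i)$ equals $(1,\sigma_i)$, $(1,0)$ or $(0,0)$ with probabilities $1/4$, $q_i-1/4$ and $1-q_i$. Centers have $q_i=1/2$. Leaves have $q_j=1/2+\omega_j\Delta$, where $\omega_j\in\{0,1\}$ and
$$\Delta=\sqrt{\ln(V/\delta)/(32T)}\le1/4.$$

For every $\omega$, the objective is $S=\sum_i(1-\sigma_is_i/4+\lambda s_i^2/2)$. A feasible point has
$$z_j:=\frac1{4q_j}-\sigma_j(s_j-s_{c(j)})\ge0\quad\text{for every leaf }j.$$
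Let $s^\circ$ be the point with all $z_j=0$ whose coordinates sum to zero on each star. Its centers have modulus at most $1/2$ and its leaves at most $1$, so it is feasible.

The partial derivatives of $S$ at $s^\circ$ sum to zero on each star. Hence the tangent inequality gives, for feasible $s$,
$$S(s)-S(s^\circ)\ge\sum_{j\text{ leaf}}\Big(\frac14-\lambda\sigma_js_j^\circ\Big)z_j\ge\frac16\sum_{j\text{ leaf}}z_j.\tag{11}$$

Call leaf $j$ *bold* if the output has $\sigma_j(\hat s_j-\hat s_{c(j)})>1/(2+4\Delta)$. A bold leaf with $\omega_j=1$ makes the output infeasible. A leaf that is not bold and has $\omega_j=0$ has $z_j\ge\Delta/2$.

*Testing.* Draw the $\omega_j$ as independent fair bits. Let $Q_0,Q_1$ be the two possible laws of one leaf's data. Bounding the divergence of one observation by the $\chi^2$ divergence gives
$$D:=\mathrm{KL}(Q_0\|Q_1)\le8T\Delta^2=\tfrac14\ln(V/\delta).$$
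Under $Q_0$, the negative part of $\ln(dQ_0/dQ_1)$ has mean at most $1$, so its positive part has mean at most $D+1$. By Markov's inequality, with $Q_0$-probability at least $1/2$, the posterior probability of $\omega_j=1$ is at least
$$\pi:=\tfrac12\exp(-2D-2)\ge\tfrac1{15}\sqrt{\delta/V}.$$
Call a leaf with such a posterior *ambiguous*. Each leaf is ambiguous and has $\omega_j=0$ with probability at least $1/4$. Since there are $n$ leaves, with probability at least $1/7$ there are at least $n/8$ such leaves.

Let $F$ be the event that at least $n/16$ leaves are both ambiguous and bold. The bits remain independent given the data and the rule's randomness. Therefore
$$\delta\ge\mathbb P(\text{infeasible})\ge\mathbb P(F)\big(1-\exp(-n\pi/16)\big)\ge\tfrac12\mathbb P(F)\min\{1,n\pi/16\}.$$
For large $c_0$ we have $n\pi\ge\delta\sqrt{V/\delta}/30\ge640\delta$. It follows that $\mathbb P(F)\le1/20$.

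So, with probability at least $1/7-1/20-\delta\ge1/12$, the output is feasible and at least $n/16$ leaves have $z_j\ge\Delta/2$. By (11), the average of $\mathbb E|G|$ over $\omega$ is at least $n\Delta/2304$. Some $\omega$ attains this bound.

### Part (b)

*Instances.* Take two hubs, labeled $+$ and $-$. Add $n$ middle agents adjacent to both hubs, and attach $n$ pendant agents to each hub. All edges directed toward a hub are tight. Hubs and middle agents have zero loss, and hubs observe $x=0$. Put
$$\Delta=\sqrt{\frac{\ln(n+1)}{4T}}\le\frac12,\qquad b_0=\frac34,\qquad b_1=\frac14+\frac1{2+4\Delta}\le b_0-\frac\Delta2.$$

A pendant of hub $\pm$ has the absolute loss, feature $1$, and a label uniform on $\pm\{b_1,b_0,1\}$. Its expected loss is $\phi(\pm s_i)$, where
$$\phi(z)=\tfrac13\big(|z-b_1|+|z-b_0|+|z-1|\big).$$
Under $P_0$, the middle agents have independent Bernoulli$(1/2)$ features. Under $P_j$, the parameter of the $j$-th middle agent is raised to $1/2+\Delta$. Write $b=b_0$ under $P_0$ and $b=b_1$ otherwise.

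The reference point has middle agents at $0$, hubs at $\pm(b-1/4)$ and pendants at $\pm b$. It is feasible, and its value is $2n(\phi(b)+\lambda b^2/2)+\lambda(b-1/4)^2$.

Let $u$ be the mean of $\pm\hat s_i$ over the $2n$ pendants, and let $v=(\hat s_+-\hat s_-)/2$. Feasibility in expectation gives
$$\mathbb Eu-\tfrac14\le\mathbb Ev\le b-\tfrac14.$$
Convexity gives $S(\hat f)\ge2n(\phi(u)+\lambda u^2/2)+\lambda v^2$. Moreover,
$$\phi(u)-\phi(b)\ge\tfrac13|u-b|+\theta(b-u),$$
with $\theta=0$ if $b=b_0$ and $\theta=2/3$ if $b=b_1$. Bound the two quadratics below by their tangents at $b$ and $b-1/4$, and use $\mathbb Eu\le b$. This yields
$$\mathbb EG\ge\frac{2n}3\mathbb E|u-b|-(2n+2)\lambda(b-\mathbb Eu)\ge\frac n3\mathbb E|u-b|.$$

*Testing.* Let $\bar P$ be the uniform mixture of the $T$-round laws under $P_1,\dots,P_n$. Their likelihood ratios are independent under $P_0$, so
$$\chi^2(\bar P\|P_0)=\frac{(1+4\Delta^2)^T-1}n\le1.$$
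The total variation distance is thus at most $1/2$, and
$$\mathbb E_{P_0}|u-b_0|+\mathbb E_{\bar P}|u-b_1|\ge\frac{b_0-b_1}2\ge\frac\Delta4.$$
One of the instances therefore has $\mathbb EG\ge n\Delta/24$.

### Part (c)

Let $n$ be the least positive even integer with $K:=n^p\ge4M$. Take
$$\mathcal X=\{1/n,\dots,1\}^p=\{x_1,\dots,x_K\},\qquad\kappa(x,x')=\frac12+\frac{\mathbf 1\{x=x'\}}{2n}.$$
Put $\Delta=(2nK)^{-1/2}\le1/4$ and $b=1/4+\Delta$.

The star has a center $0$ with zero loss and $K$ leaves. The edges $(j,0)$ are tight. Leaf $j$ has the absolute loss and always observes $(x_j,\sigma_jb)$, where the signs $\sigma_j=\pm1$ sum to zero.

Write $f_0=\sum_ja_j\kappa_{x_j}$. Then
$$\|f_0\|^2=\frac12\Big(\sum_ja_j\Big)^2+\frac{\|a\|_2^2}{2n},\qquad\sum_j\sigma_jf_0(x_j)=\frac1{2n}\sum_j\sigma_ja_j.$$
If $\|f_0\|\le1$ and $f_0$ has model order $M_0$, Cauchy–Schwarz bounds the second expression by $\sqrt{M_0/(2n)}$. Let $z_j=\sigma_j\hat f_j(x_j)$. Feasibility in expectation and Jensen's inequality give
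$$\frac1K\sum_j\mathbb Ez_j\le\frac14+\frac1K\sqrt{\frac M{2n}}\le b-\frac\Delta2.$$

The objective of leaf $j$ is at least $\psi(z_j)$, where
$$\psi(z)=|z-b|+\frac{\lambda z^2}{2\kappa(x_1,x_1)}.$$
Equality holds for multiples of $\kappa_{x_j}$. The function $\psi$ is convex, and its slope to the left of $b$ is at most $-1/2$.

For the reference point take $a_j=\sigma_j\sqrt{2n/K}$, so that $\|f_0\|=1$ and $\sigma_jf_0(x_j)=\Delta$. Let $f_j$ be the multiple of $\kappa_{x_j}$ with $\sigma_jf_j(x_j)=b$. This point is feasible and has value $K\psi(b)+\lambda/2$. Since $K\Delta\ge1/\sqrt2$,
$$\mathbb EG\ge\frac{K\Delta}4-\frac\lambda2\ge\frac{K\Delta}8\ge\frac{V\Delta}{16}.$$
Finally, $n=O(M^{1/p})$, so $\Delta$ is at least a constant multiple of $M^{-(p+1)/(2p)}$.

### Part (d)

Use the same grid with $\kappa(x,x')=\mathbf 1\{x=x'\}/n$. Every agent has uniform features and the loss $1-z$. Let $m=\frac1K\sum_j\kappa_{x_j}$, so that $\|m\|^2=1/(nK)\le\lambda^2$.

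The point with $f_i=m/\lambda$ for all $i$ is feasible and optimal. The gap of agent $i$ is $\frac\lambda2\|\hat f_i-m/\lambda\|^2$. The functions $\kappa_{x_j}$ are orthogonal, so for model order $M_i$ this gap is at least $(K-M_i)/(2\lambda nK^2)$. Averaging over agents and using $K\ge4M$ gives
$$\frac{\mathbb EG}V\ge\frac3{8\lambda nK}\ge c_p\lambda^{-1}M^{-(p+1)/p}.\qquad∎$$

# Supplementary Material

The following lemmas use the normalized Assumptions 1–4 and condition (8).

## Appendix D: Statement and Proof of Lemma 1

The first lemma converts constraint slack into objective value.

**Lemma 1.** *(a) There is a deterministic $f^\circ\in\mathcal B$ with $H_e(f^\circ)\le\gamma_e-\nu-\bar\alpha$ for all $e$ and $S(f^\circ)\le S(f^\star)+663V\bar\alpha/\xi$.*

*(b) If $f\in\mathcal B$, $b\ge0$ and $H_e(f)\le\gamma_e+b$ for all $e$, then $S(f)\ge S(f^\star)-3Vb/\xi$.*

*Proof.* Any two values of $S$ on $\mathcal B$ differ by at most $3V$.

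For (a), take $f^\circ=(1-\theta)f^\star+\theta f^\dagger$ with $\theta=221\bar\alpha/\xi\le1$, and use convexity.

For (b), the point $(1-\theta)f+\theta f^\dagger$ with $\theta=b/(b+\xi)$ is feasible. Its objective is at most $S(f)+3V\theta$. ∎

## Appendix E: Statement and Proof of Lemma 2

The next lemma contains the edgewise cancellation.

**Lemma 2.** *Let $\mathcal R_t=\sum_{s\le t}(S(f_s)-S(f^\star))$. For every stopping time $\tau$ with values in $\{1,\dots,N\}$,*
$$\mathbb E\Big[\mathcal R_\tau+\frac{\|\mu_{\tau+1}\|_1}\beta\Big]\le\frac{720\,VN\bar\alpha}\xi.$$

*Proof.* **Compression.** Condition on the observations and on the sampled index $J$. Then $\hat\kappa$ has mean $\kappa_x$. If $0<q<1$, its variance is
$$\|r\|^2(1/q-1)\le\frac{\bar\alpha}{\eta_{i,t}w_{i,t}},$$
and otherwise its variance is zero. Averaging over $J$ shows that $d_{i,t}$ is unbiased for the subgradient (4). Since $|c|\le w_{i,t}$ and $\lambda\le1\le w_{i,t}$,
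$$\frac{\eta_{i,t}}2\mathbb E_t\|d_{i,t}\|^2\le\frac{2w_{i,t}^2}{U_{i,t}}+\frac{\bar\alpha w_{i,t}}2.\tag{12}$$

**Primal steps.** Put $a_{i,t}=\|f_{i,t}-f_i^\circ\|^2\le4$, where $f_{i,N+1}$ here means the result of (6). Since $\Pi$ is nonexpansive,
$$\langle d_{i,t},f_{i,t}-f_i^\circ\rangle\le\frac{a_{i,t}-a_{i,t+1}}{2\eta_{i,t}}+\frac{\eta_{i,t}}2\|d_{i,t}\|^2.$$
With the convention $1/\eta_{i,0}=0$, the numbers $1/\eta_{i,t}-1/\eta_{i,t-1}-\lambda$ are nonnegative. Their sum over $t\le\tau$ is $U_{i,\tau}$. Summation by parts therefore gives, on every run,
$$\sum_{t\le\tau}\Big(\langle d_{i,t},f_{i,t}-f_i^\circ\rangle-\frac\lambda2a_{i,t}-\frac{\eta_{i,t}}2\|d_{i,t}\|^2\Big)\le2U_{i,\tau}.\tag{13}$$

The multipliers are bounded by $(3/2)^N$, so all terms are integrable. The event $\{t\le\tau\}$ is determined before round $t$. Hence, in expectation, each summand may be replaced by its conditional mean.

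The sample Lagrangian is $\lambda$-strongly convex, so
$$\sum_i\Big(\mathbb E_t\langle d_{i,t},f_{i,t}-f_i^\circ\rangle-\frac\lambda2a_{i,t}\Big)\ge S(f_t)-S(f^\circ)+\langle\mu_t,H(f_t)-H(f^\circ)\rangle.$$
By Lemma 1(a), the last inner product is at least $\mathbb E_t\langle\mu_t,g_t\rangle+\bar\alpha\|\mu_t\|_1$. We also have
$$\sum_{t\le\tau}\frac{w_{i,t}^2}{U_{i,t}}\le2U_{i,\tau},\qquad\sum_iw_{i,t}=V+2\|\mu_t\|_1.$$
Sum (13) over $i$, take expectations, and insert (12). The terms $\bar\alpha\|\mu_t\|_1$ cancel, leaving
$$\mathbb E\sum_{t\le\tau}\big(S(f_t)-S(f^\circ)+\langle\mu_t,g_t\rangle\big)\le6\,\mathbb E\sum_iU_{i,\tau}+\frac{VN\bar\alpha}2.$$

**From agents to edges.** Minkowski's inequality gives
$$U_{i,\tau}\le\sqrt{2N}+\sum_{e\ni i}\sqrt{A_{e,\tau}}.$$
Each edge has two endpoints. Using (10), we obtain
$$\mathbb E\sum_{t\le\tau}\big(S(f_t)-S(f^\circ)+\langle\mu_t,g_t\rangle\big)\le9VN\bar\alpha+12\,\mathbb E\sum_e\sqrt{A_{e,\tau}}.\tag{14}$$

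**Dual steps.** By (7) and the inequality $\mu_{e,t}^2/\sqrt{A_{e,t}}\ge\sqrt{A_{e,t}}-\sqrt{A_{e,t-1}}$,
$$\sum_{t\le\tau}\mu_{e,t}g_{e,t}\ge\frac{\mu_{e,\tau+1}-1/V}\beta+12\sqrt{A_{e,\tau}}-\frac{12\sqrt N}V.\tag{15}$$
Sum (15) over the at most $V^2$ edges and substitute into (14). The terms $\sqrt{A_{e,\tau}}$ cancel. The initial terms contribute at most $V/\beta+12V\sqrt N\le46VN\bar\alpha$.

Replacing $S(f^\circ)$ by $S(f^\star)$ adds at most $663VN\bar\alpha/\xi$. Since $9+46+663\le720$ and $\xi\le1$, the lemma follows. ∎

## Appendix F: Statement and Proof of Lemma 3

Violations are controlled by the logarithm of the multipliers. Define the nonnegative variables
$$\Lambda_t=\max_{e,\ s\le t+1}\ln(V\mu_{e,s}),\qquad Y=\max_{e,\ 0\le t\le N}\sum_{s\le t}\big(H_e(f_s)-H_e^s(f_s)\big),$$
$$\Xi_t=21+\frac{46\Lambda_t}L+\frac Y{\bar\alpha N}.$$

**Lemma 3.** *On every run, for all $e$ and $1\le t\le N$,*
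$$\sum_{s\le t}\big(H_e(f_s)-\gamma_e+\nu\big)\le\bar\alpha N\,\Xi_t.$$
*Moreover, with $\bar f_t=\frac1t\sum_{s\le t}f_s$,*
$$\mathcal R_t\ge t\big(S(\bar f_t)-S(f^\star)\big)\ge-\frac{3VN\bar\alpha\,\Xi_t}\xi.$$

*Proof.* We have $|g_{e,s}-\rho_{e,s}|\le17$, and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. Taking logarithms in (7) gives
$$\sum_{s\le t}g_{e,s}\le\frac{\Lambda_t}\beta+289\beta N+\sum_{s\le t}\rho_{e,s}.$$
Next, $A_{e,t}/A_{e,0}\le1+\exp(2\Lambda_t)$. By Cauchy–Schwarz, AM–GM and (10),
$$\sum_{s\le t}\rho_{e,s}\le12\sqrt{N\ln\frac{A_{e,t}}{A_{e,0}}}\le12\sqrt{N(1+2\Lambda_t)}\le12\bar\alpha N+\frac{12\Lambda_t}{\bar\alpha}.$$
Since $\beta=\bar\alpha/34$,
$$\sum_{s\le t}g_{e,s}\le21\bar\alpha N+\frac{46\Lambda_t}{\bar\alpha}=\bar\alpha N\Big(21+\frac{46\Lambda_t}L\Big).$$
Replacing $H_e^s$ by $H_e$ adds at most $Y$. This proves the first claim.

By convexity, $H_e(\bar f_t)\le\gamma_e+\bar\alpha N\Xi_t/t$ for every $e$. Lemma 1(b) and the convexity of $S$ give the second claim. ∎

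## Appendix G: Statement and Proof of Lemma 4

Lemmas 2 and 3 bound the multipliers in terms of their own logarithm. A stopping argument turns this into a tail bound that does not involve the horizon.

**Lemma 4.** *For every $u\ge1$, with probability at least $1-\exp(-Lu)$, both $\Lambda_N\le4Lu$ and $\Xi_N\le210u$. Furthermore, $\mathbb E\Xi_N\le212$, and $\mathbb E\|\mu_t\|_1\le40VL/\xi$ for all $t\le N$.*

*Proof.* For each edge, the sums defining $Y$ form a martingale. Each increment lies in a predictable interval of length $4$. The maximal Azuma–Hoeffding inequality and a union bound give
$$\mathbb P(Y>z)\le V^2\exp\big(-z^2/(8N)\big).$$
Integrating yields $\mathbb EY^2\le8N(1+2\ln V)\le16NL$. Together with (10), these bounds give
$$\mathbb EY\le4\bar\alpha N,\qquad\mathbb P(Y>5u\bar\alpha N)\le0.01\exp(-Lu).\tag{16}$$

Let $\tau$ be the first $t\le N$ with $\Lambda_t>4Lu$, and let $\tau=N$ if there is none. This is a stopping time, because $\mu_{t+1}$ is known at the end of round $t$.

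A multiplier grows by a factor of at most $3/2$ per round, so $\Lambda_\tau\le4Lu+1$. By (16),
$$\mathbb E\Xi_\tau\le21+184u+\frac{46}L+4\le225u.$$
Now combine Lemmas 2 and 3, using $\beta N\bar\alpha=L/34$:
$$\mathbb E\|\mu_{\tau+1}\|_1\le\frac{VL}{34\xi}\big(720+3\,\mathbb E\Xi_\tau\big)\le\frac{42VLu}\xi.\tag{17}$$

If $\Lambda_N>4Lu$, then $\|\mu_{\tau+1}\|_1\ge\exp(4Lu)/V$. Markov's inequality, (10) and $Lu\le\exp(Lu)$ give
$$\mathbb P(\Lambda_N>4Lu)\le\frac{42V^2Lu}\xi\exp(-4Lu)\le0.42\exp(-Lu).$$
Outside this event and the event in (16), we have $\Xi_N\le21+184u+5u\le210u$. This proves the tail bound.

Integrating the tail bound gives $\mathbb E\Xi_N\le210(1+\exp(-L)/L)\le212$.

Finally, the first inequality in (17) also holds for the constant stopping time $t$. Since $\Xi_t\le\Xi_N$,
$$\mathbb E\|\mu_{t+1}\|_1\le\frac{(720+636)VL}{34\xi}\le\frac{40VL}\xi.$$
The initial vector satisfies $\|\mu_1\|_1\le V$, which completes the proof. ∎
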